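# Is the Product Enough? Minimax Limits of Advantage Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for large language models (LLMs) reuses stale responses through importance sampling (IS). Advantage Clipped Policy Optimization (ACPO) rests on the view that the product of the IS ratio $r$ and the advantage $A$ governs the gradient estimate. We ask whether a bound on this product alone makes the gradient estimable. For $n$ responses of length $T$ with $\sum_t\mathbb E(r_tA_t)^2\le1$, we determine the minimax squared error up to universal constants, as a function of the law of $r$. The answer depends on what the sampler records. Suppose it logs the probabilities of the generated tokens and of its top $k$ tokens. If the largest ratio is expected to occur in the batch, the rate is $T\min\{1,\mathbb Er^2/n\}$, and no clipping rule gains more than a constant factor. If the sampler also logs one extra random token per position, the rate is $T\,\mathbb E\min\{1,r^2/n\}$, which can be smaller by a factor of order $n$. A centered form of ACPO attains this rate, and full knowledge of the sampler cannot improve it.

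## 1 Introduction

Generating responses is expensive, so RL post-training often takes gradient steps on data from an older policy. IS ratios correct for the mismatch, and methods such as PPO and GRPO clip them to limit variance (Schulman et al., 2017; Shao et al., 2024).

Huang, Liu and Chen (2026) argue that the quantity to control is the product of the ratio and the advantage. Their method, ACPO, discards tokens on which this product is large. Under two assumptions, they show that its single-token gradient has no larger second moment than that of PPO. The principle is appealing: a token that does not affect the final answer contributes nothing to the true gradient, however large its ratio.

This suggests a statistical question. *If the product of the ratio and the true advantage is small, can the gradient be estimated however large the ratios are?* With an exact value function the answer is immediately yes. In practice one observes only a terminal reward, which does not reveal which tokens mattered.

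We show that the answer is no for every method that uses the usual rollout logs, and yes once each position carries one additional sampled token. The positive result uses score centering, an idea due to Marek and Ryabinin (2026). We prove that combining it with clipping is optimal, and that no processing of the usual logs can replace it.

### 1.1 Our Contribution

**Algorithm.** Summed over a response, ACPO can have variance of order $T^2$ where PPO has order $T$, even under the hypotheses of the single-token comparison. We prove an error bound for centered ACPO that needs no assumption on the ratios.

**Theory.** We give matching upper and lower bounds with and without the extra token. The closest earlier limit is a bias floor for bounded weight functions at one prefix (Li, Lu and Gao, 2026). Our lower bound applies to arbitrary functions of the whole batch, including top-$k$ score centering, and already holds for the sign of the gradient.

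**Examples.** The two rates can differ by a factor of order $n$ when the policies are within total variation $T^{-1/2}$ at every prefix. Under a $p$-th moment bound on the ratios with $1<p<2$, the extra token saves a polynomial factor of $T$ in the required batch size.

## 2 Preliminaries

### 2.1 Reinforcement Learning for LLMs

A prompt $s_1$ is drawn from a fixed distribution. For $t=1,\dots,T$, the sampler draws $a_t\sim\pi_{\rm old}(\cdot\mid s_t)$ from a finite vocabulary and sets $s_{t+1}=(s_t,a_t)$. A reward $R\in\{0,1\}$ is then drawn from a law depending on $s_{T+1}$. Expectations refer to this process. The value and advantage are
$$V(s)=\mathbb E[R\mid s],\qquad A_t=V(s_{t+1})-V(s_t).$$

Fix the current parameter $\theta$. Both policies have full support, and we write
$$r_t=\frac{\pi_\theta(a_t\mid s_t)}{\pi_{\rm old}(a_t\mid s_t)},\qquad u_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t).$$
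Then $\mathbb E[r_t\mid s_t]=1$ and $\mathbb E[r_tu_t\mid s_t]=0$. For a fixed baseline $b$ with values in $[0,1]$, let $\widehat A_t=R-b(s_t)$. As in Huang et al. (2026), the target is the gradient of the surrogate of Kakade and Langford (2002):
$$g=\sum_{t=1}^T\mathbb E[r_t\widehat A_tu_t]=\sum_{t=1}^T\mathbb E[r_tA_tu_t].$$

We measure the product by
$$\Lambda=\sum_{t=1}^T\mathbb E(r_tA_t)^2 .$$
The $A_t$ are martingale differences, so on-policy $\Lambda\le\operatorname{Var}(R)\le1/4$ for every $T$. If $\|u_t\|\le1$, Cauchy–Schwarz gives $\|g\|^2\le T\Lambda$. If $V$ were also known, averaging $\sum_tr_tA_tu_t$ over $n$ responses would have mean squared error at most $T\Lambda/n$.

### 2.2 Minimax Gradient Estimation

Let $B=[1/2,2]$. A finitely supported law $F$ on $(0,\infty)$ is *admissible* if it has mean one, $F(B)\ge1/2$, and all the numbers $xF(\{x\})$ are rational. The last condition only serves to realize $F$ on a finite vocabulary.

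Let $\mathcal C(F,\nu)$ be the class of instances of length $T$ in which $\|u_t\|\le1$, $\Lambda\le\nu$, and the ratio has law $F$ at every state. An unsubscripted $r$ inside an expectation has law $F$.

An estimator knows $F$, $\nu$ and the entire current model $\pi_\theta$. It observes $n$ independent responses with their prompts and rewards. We distinguish three kinds of access to the sampler.

- A **log estimator** also sees, at each visited state, $\pi_{\rm old}(a_t\mid s_t)$ and the sampler's $k$ likeliest tokens with their probabilities. Here $k\ge1$ is any fixed integer, and ties are broken in vocabulary order.
- An **auxiliary estimator** additionally sees one independent token $a_t'\sim\pi_{\rm old}(\cdot\mid s_t)$ and its probability. This token is never continued or rewarded.
- A **full estimator** knows $\pi_{\rm old}$ completely.

The gradients of PPO, GRPO and ACPO are log estimators, with any critic fixed in advance or fitted to the batch. For each kind of access, define
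$$\mathcal R=\inf_{\hat g}\ \sup_{\mathcal C(F,\nu)}\mathbb E\|\hat g-g\|^2 .$$
Estimators may be randomized, so $\mathcal R_{\rm full}\le\mathcal R_{\rm aux}\le\mathcal R_{\rm log}$. The symbol $\asymp$ hides universal constants only.

## 3 Centered Advantage Clipping

Let $c(x)=x\mathbf 1\{|x|\le\alpha\}$. The ACPO gradient of one response is
$$G_{\rm ACPO}=\sum_tc(r_t\widehat A_t)u_t .$$
The PPO gradient $G_{\rm PPO}$ keeps the term $r_t\widehat A_tu_t$ when $\widehat A_t>0$ and $r_t\le1+\epsilon$, or when $\widehat A_t<0$ and $r_t\ge1-\epsilon$.

Proposition 1 and Remark 1 of Huang et al. (2026) compare the two rules at one token. The comparison does not survive summation.

**Proposition 1.** *Let $0<\epsilon<1$ and $\alpha>1+\epsilon$. For every $T$ there is an instance with $b=V$ and $|u_t|=1$ in which both rules retain each token with the same probability and both gradients are unbiased, but*
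$$\operatorname{Var}(G_{\rm PPO})\le\alpha T,\qquad\operatorname{Var}(G_{\rm ACPO})\ge\epsilon^2T^2/100 .$$

The proof is in Appendix A. Discarding tokens breaks the identity $\mathbb E[r_tu_t\mid s_t]=0$, and the resulting drift accumulates along the response.

Score centering removes such drift by subtracting an expectation under the sampler (Marek and Ryabinin, 2026). We use its one-sample Monte Carlo form. Let $r_t',u_t'$ be the ratio and score of the auxiliary token. The objective
$$\sum_t\Big[\operatorname{clip}(r_t\widehat A_t,-\alpha,\alpha)-\operatorname{clip}(r_t'\widehat A_t,-\alpha,\alpha)\Big]$$
has gradient
$$G_{\rm cen}=\sum_t\big[c(r_t\widehat A_t)u_t-c(r_t'\widehat A_t)u_t'\big].$$
Let $\hat g_{\rm cen}$ be its average over the batch.

**Theorem 1 (The product is enough after centering).** *Suppose $\Lambda\le\nu$ and take $\alpha=\sqrt{n\nu}$. For every baseline $b$,*
$$\mathbb E\|\hat g_{\rm cen}-g\|^2\le5\sum_{t=1}^T\mathbb E\Big[\min\Big\{\nu,\frac{r_t^2}{n}\Big\}\|u_t\|^2\Big].$$
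*If $\|u_t\|\le1$, the right side is at most $5T\sqrt{\nu/n}$.*

The proof is in Appendix B.

**Remark 1.** The threshold depends on neither $T$ nor the ratios, whose law may vary from state to state. A reward in $[0,1]$ can be replaced by a Bernoulli draw with that mean, which leaves $g$ and $\Lambda$ unchanged.

## 4 Minimax Rates With and Without an Auxiliary Token

Throughout this section, $F$ is admissible, $T\ge4$, $n\ge1$ and $0<\nu\le1$. Proofs are in Appendix C. We first show that Theorem 1 is sharp for each $F$.

**Theorem 2 (Rate with an auxiliary token).**
$$\mathcal R_{\rm aux}\asymp\mathcal R_{\rm full}\asymp T\,\mathbb E\min\{\nu,r^2/n\}.$$

For log estimators, ratios too rare to appear in the batch play a separate role. Define
$$L_n=\min\Big\{L\ge0:\Pr(r>L)\le\frac1{nT}\Big\},\qquad K_n^2=\frac{\mathbb E\min\{r,L_n\}^2}{n}+T\big(\mathbb E[r\mathbf 1\{r>L_n\}]\big)^2 .$$

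**Theorem 3 (Rate from logs).**

1. **Large ratios occur in the batch.** *If the largest value of $r$ has probability greater than $1/(\lceil\nu n\rceil T)$, then*
$$\mathcal R_{\rm log}\asymp T\min\{\nu,\mathbb Er^2/n\}.$$
*The rate is attained by the unclipped estimator or by $\hat g=0$.*

2. **Arbitrary tails.** *For $\nu=1$ and every admissible $F$,*
$$\mathcal R_{\rm log}\asymp T\min\{1,K_n^2\}.$$
*The rate is attained by ACPO with $b=1/2$ and $\alpha=L_n/2$, or by $\hat g=0$.*

In the regime of part 1, the auxiliary token moves the minimum inside the expectation. Without it, the bound on the product only tells us when to abandon the batch. Part 2 shows that ACPO is optimal among log estimators when $K_n\le1$, at a threshold that discards at most one token per batch on average.

Both lower bounds follow from a stronger statement.

**Theorem 4 (Logs do not reveal the sign).** *Let $0<\delta\le1$ and $n'=\lceil\delta^2n\rceil$. For every log estimator there is an instance in $\mathcal C(F,\delta^2)$, with one prompt, a scalar parameter and $|V-\frac12|\le\delta/2$ everywhere, such that*
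$$|g|\ge\frac{\delta\sqrt T}{5000}\min\{1,K_{n'}\},\qquad\Pr(\hat g\,g\le0)\ge0.45 .$$
*If $T\ge4\log_3n+8$, a vocabulary of $3Mk$ tokens suffices, where $M$ is a common denominator of the numbers $xF(\{x\})$.*

All responses share one prompt, so group baselines do not help. The bound also holds if the estimator receives a critic guaranteed to have uniform error at most $\delta/2$, since that critic could be the constant $1/2$.

The obstruction is confounding. An early token can determine the mean reward and also change how the sampler continues. Later ordinary tokens then correlate with the reward without affecting it. Because $\mathbb E[r_tu_t\mid s_t]=0$, the large-ratio tokens offset this spurious correlation exactly. In our construction they carry the only evidence separating it from a real gradient, even when their own advantages are zero. An auxiliary token shares the spurious correlation but cannot affect the reward, so subtracting it isolates the signal.

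## 5 Examples

Take $\nu=1$. For $\rho\ge1$ and rational $0<d\le1/2$, let $F_{\rho,d}$ put mass $d/\rho$ at $\rho$ and the rest at $(1-d)/(1-d/\rho)$. This law is admissible, and the two policies are within total variation $d$ at every state. The entries below hold up to universal constants and are verified in Appendix D.

| Ratio law | $\mathcal R_{\rm log}/T$ | $\mathcal R_{\rm aux}/T$ |
|---|---|---|
| On-policy | $1/n$ | $1/n$ |
| $F_{n,1/2}$ | $1$ | $1/n$ |
| $F_{nT,\,1/\lceil\sqrt T\rceil}$ | $1$ | $1/n$ |
| Worst admissible $F$ with $\mathbb Er^p\le2$, for $1\le p\le2$ | $\min\{1,T^{2/p-1}n^{2/p-2}\}$ | $n^{-p/2}$ |

**Small mismatch.** In the third row, the mismatch per token is at most 1% when $T=10^4$. Yet no log estimator improves on the order of the trivial error, while centered ACPO attains the on-policy rate. By Theorem 4, a critic would need a uniform error guarantee of $O(n^{-1/2})$ to close this gap.

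**Heavy tails.** For $1<p<2$, log estimators need on the order of $T^{(2-p)/(2p-2)}$ responses to bring $\mathcal R/T$ below a small constant. Centered ACPO needs a number independent of $T$. The case $p=1$ imposes no tail condition, and there no log estimator is uniformly consistent.

## 6 Related Work

**Clipping and Score Centering.** Marek and Ryabinin (2026) introduce score centering and observe that clipping reintroduces drift. They combine centering with truncated and masked IS, and implement it from top-$k$ probabilities. Han and Hu (2026), Bai et al. (2026) and Zhang (2026) develop the method further. Our estimator applies this idea to the ACPO mask, and we claim novelty only for its analysis. Li, Lu and Gao (2026) show that bounded weight functions have a worst-case bias close to that of truncation. Theorem 3 places no restriction on the estimator, accounts for sampling error and response length, and holds when the product is known to be small.

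**Minimax Off-Policy Estimation.** For bandits, Wang, Agarwal and Dudík (2017) prove lower bounds in terms of second moments of the ratio. Ma et al. (2021) characterize the risk by a trade-off between variance and discarded mass, of which $K_n$ is a sequential analogue. The Cauchy–Schwarz bias bound in Theorem 1 follows the optimistic shrinkage analysis of Su et al. (2020). Truncation at order $\sqrt n$ goes back to Ionides (2008). These works concern a single decision or integral, where the confounding by earlier tokens behind Theorem 4 does not arise.

## 7 Conclusion

A bound on the product of the ratio and the advantage suffices for gradient estimation when the sampler records one extra random token per position. It does not suffice with the usual logs, whatever clipping rule is applied.

These are worst-case results for the token-level surrogate, at a parameter chosen independently of the batch. Our hard instances place most of the sampler's mass outside its top $k$ tokens, so they are consistent with the reported success of top-$k$ centering. We have not optimized constants or run experiments.

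# Appendix

Appendices A and B prove the results of Section 3. Appendix C proves the minimax theorems, and Appendix D verifies the examples.

## A Proof of Proposition 1

Let $R$ be a fair coin independent of the response. Then $b=V=1/2$, $\widehat A_t=\pm1/2$ and $g=0$. Put $q=\epsilon/(5\alpha)$. Tokens are i.i.d. and carry a ratio $r$ and a sign $\xi\in\{\pm1\}$ as follows.

| Probability | $r$ | $\mathbb E[\xi\mid r]$ |
|---|---|---|
| $q$ | $4\alpha$ | $1/4$ |
| $q$ | $\alpha$ | $-1$ |
| $1-2q$ | $(1-\epsilon)/(1-2q)$ | $0$ |

We have $\mathbb Er=1$ and $\mathbb E[r\xi]=0$. Hence $\pi_\theta(a)\propto\pi_{\rm old}(a)r(a)e^{\theta\xi(a)}$ has ratio $r$ and score $\xi$ at $\theta=0$. The third ratio lies in $(1-\epsilon,1)$.

PPO discards the first two types when $R=1$ and nothing when $R=0$. ACPO always discards exactly the first type. Each rule therefore discards a token with probability $q$.

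Given $R$, the terms of $G_{\rm PPO}$ are independent and centered, with second moment at most $\mathbb Er^2/4\le\alpha$. So $G_{\rm PPO}$ has mean zero and variance at most $\alpha T$.

On the other hand,
$$G_{\rm ACPO}=(R-\tfrac12)\sum_tr_t\xi_t\mathbf 1\{r_t\ne4\alpha\}.$$
The sum is independent of $R$ and has mean $-\alpha qT=-\epsilon T/5$. So $G_{\rm ACPO}$ has mean zero and second moment at least $\epsilon^2T^2/100$. ∎

## B Proof of Theorem 1

Let $\mathcal F_t=\sigma(s_{t+1},a_1',\dots,a_t')$ and $b_t=b(s_t)$. Given $\mathcal F_{t-1}$, the tokens $a_t,a_t'$ are i.i.d. Thus, for each fixed $y\in\{0,1\}$,
$$W(y)=\sum_t\big[c(r_t(y-b_t))u_t-c(r_t'(y-b_t))u_t'\big]$$
is a sum of martingale differences. Moreover $G_{\rm cen}=W(R)$.

**Second moment.** Orthogonality of the differences gives
$$\mathbb E\|G_{\rm cen}\|^2\le\sum_{y=0}^1\mathbb E\|W(y)\|^2\le2\sum_t\mathbb E\Big[\big(c(r_t(1-b_t))^2+c(r_tb_t)^2\big)\|u_t\|^2\Big].$$
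The sum of the two squares is at most $\min\{r_t^2,2\alpha^2\}$.

**Bias.** Put $w_t=c(r_t(1-b_t))+c(r_tb_t)$, and define $w_t'$ likewise. Since $c$ is odd,
$$G_{\rm cen}=W(0)+R\sum_t(w_tu_t-w_t'u_t').$$
In the expectation of the $t$-th term, replace $R$ by $\mathbb E[R\mid\mathcal F_t]=V(s_t)+A_t$. The part containing $V(s_t)$ vanishes because $a_t,a_t'$ have the same conditional law. Also $\mathbb E[A_tw_t'u_t']=0$, by conditional independence and $\mathbb E[A_t\mid\mathcal F_{t-1}]=0$. Therefore
$$\mathbb EG_{\rm cen}=\sum_t\mathbb E[w_tA_tu_t].$$
We have $0\le w_t\le r_t$, and $w_t=r_t$ whenever $r_t\le\alpha$. By Cauchy–Schwarz,
$$\|\mathbb EG_{\rm cen}-g\|^2\le\Lambda\sum_t\mathbb E\big[\mathbf 1\{r_t>\alpha\}\|u_t\|^2\big].$$

**Combining the two.** With $\alpha^2=n\nu$, the mean squared error is at most
$$\sum_t\mathbb E\Big[\big(\nu\mathbf 1\{r_t^2/n>\nu\}+2\min\{r_t^2/n,2\nu\}\big)\|u_t\|^2\Big].$$
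The inner coefficient is at most $5\min\{\nu,r_t^2/n\}$. The last claim follows from $\min\{\nu,r_t^2/n\}\le r_t\sqrt{\nu/n}$ and $\mathbb Er_t=1$. ∎

## C Proofs of Theorems 2, 3 and 4

### C.1 Notation

Write $F(x)=F(\{x\})$, $Y=2R-1$ and $\eta=1/40$. Let $J=M\ell$, where $M$ is as in Theorem 4 and $\ell\ge1$ is an integer.

The vocabulary has three classes of $J$ tokens each, marked by $\xi(a)\in\{0,1,-1\}$. The class $\xi=0$ comes first in vocabulary order. At an *active* position, $\pi_\theta(a\mid s)\propto e^{\theta\xi(a)}$. At other positions, $\pi_\theta$ is uniform for all $\theta$. We work at $\theta=0$, where the policy is uniform and the score is $\xi$ or $0$, respectively.

An *assignment* at a state labels the tokens with ratios, using each value $x$ exactly $3JxF(x)$ times. It defines
$$\pi_{\rm old}(a\mid s)=\frac1{3J\,r(a)}.$$
This is a probability distribution under which the ratio has law $F$.

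An assignment is *balanced* if each class contains $JxF(x)$ tokens of ratio $x$, for every $x$. The sampled $r$ and $\xi$ are then independent, and $\xi$ is uniform. Fix one balanced *reference* assignment. Every assignment below agrees with it on the class $\xi=0$. That class contains at least $\ell$ tokens of the smallest ratio. So if $\ell\ge k$, the top-$k$ record is the same at every state of every instance.

A *shuffled* assignment permutes the reference assignment uniformly within each of the classes $\xi=\pm1$. It is balanced. Let $Q$ be the law of the sampled pair $(a,r(a))$, averaged over this shuffle.

### C.2 Useful lemmas

**Lemma 1 (Hidden tilts).** *Suppose $|\phi|\le1$ and $\mathbb E[r\phi(r)]=0$. There is a random assignment such that the sampled pair $(a,r(a))$, averaged over the assignment, has density $1+\xi(a)\phi(r(a))$ with respect to $Q$.*

*Proof.* List the ratios to be placed in the classes $\pm1$ as $x_1,\dots,x_{2J}$. Each $x$ appears $2JxF(x)$ times. The vector $(\phi(x_i))_i$ therefore lies in the polytope
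$$\Big\{v\in[-1,1]^{2J}:\sum_iv_i=0\Big\}.$$
A vertex has at least $2J-1$ coordinates equal to $\pm1$. Their sum is odd, so the remaining coordinate is also $\pm1$. Hence there is a random sign vector $\chi$, with $J$ entries of each sign, such that $\mathbb E\chi_i=\phi(x_i)$.

Place $x_i$ in class $\chi_i$, and shuffle each of these two classes uniformly. A token in class $\xi=\pm1$ receives ratio $x$ with probability $xF(x)(1+\xi\phi(x))$. It is then sampled with probability $1/(3Jx)$. The product is $1+\xi\phi(x)$ times the corresponding probability $F(x)/(3J)$ under $Q$. The class $\xi=0$ is unchanged. ∎

**Lemma 2 (Stopped sums).** *Let $(r_j,\xi_j)_{j\le H}$ be i.i.d. under $Q$, with $H\le T$. For $i=1,2$, suppose $0\le h_i\le2$ and $T\,\mathbb Eh_i(r)^2\le16$. Define*
$$S_j^i=\eta\sum_{l\le\min\{j,\sigma\}}h_i(r_l)\xi_l,$$
*where $\sigma$ is the first time the absolute values of the two sums total more than $1/4$, or $H$ if this never happens. Then both $S^i$ are martingales, $|S_j^1|+|S_j^2|\le1/2$, and*
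$$\mathbb E(S_H^i)^2\le\tfrac23\eta^2T\,\mathbb Eh_i(r)^2,\qquad\sum_{j\le H}\mathbb E\big[r_j\xi_j(S_j^1-S_{j-1}^1)\big]\ge\frac{\eta H}3\,\mathbb E[rh_1(r)].$$

*Proof.* One step changes $|S^1|+|S^2|$ by at most $4\eta<1/4$, which gives the uniform bound. The martingale property and the second moment bound follow from $\mathbb E[\xi\mid r]=0$ and $\mathbb E[\xi^2\mid r]=2/3$. By Markov's inequality,
$$\Pr(\sigma<H)\le32\big(\mathbb E(S_H^1)^2+\mathbb E(S_H^2)^2\big)\le64\cdot\tfrac23\cdot16\eta^2<\tfrac12 .$$
So $\mathbb E\sigma\ge H/2$. The last sum in the statement equals $\frac23\eta\,\mathbb E[rh_1(r)]\,\mathbb E\sigma$. ∎

**Lemma 3 (A hard direction).** *For every $n\ge1$ there is a function $\tau$ with*
$$0\le\tau\le1,\qquad nT\,\mathbb E\tau(r)^2\le1,\qquad\sqrt T\,\mathbb E[r\tau(r)]=\min\{1,K_n\}/\sqrt2 .$$

*Proof.* Put $L=L_n$ and $v=\mathbb E\min\{r,L\}^2$. Minimality of $L$ gives $\Pr(r\ge L)>1/(nT)$, so $nTv\ge L^2$. Both
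$$\tau_1(x)=\frac{\min\{x,L\}}{\sqrt{nTv}},\qquad\tau_2(x)=\mathbf 1\{x>L\}$$
therefore satisfy the first two conditions. For $i=1,2$, the number $T(\mathbb E[r\tau_i(r)])^2$ is at least the $i$-th term of $K_n^2$. One of these terms is at least $K_n^2/2$. Scale the corresponding $\tau_i$ down to obtain equality. ∎

The next lemma is the standard two-hypothesis argument (Tsybakov, 2009, Chapter 2).

**Lemma 4 (Testing).**

1. *If $P_\pm$ have densities $1\pm D$ with respect to $P_0$ and $\mathbb E_0D^2\le\eta^2/n$, then $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le1/20$.*
2. *Suppose two priors on instances, indexed by $\omega=\pm1$, satisfy $\omega g\ge\Delta>0$ surely and induce data laws within total variation $1/10$. Then every estimator has $\Pr(\hat gg\le0)\ge0.45$ on some instance in their supports. Its mean squared error there is at least $0.45\Delta^2$.*

*Proof.* We have $\chi^2(P_\pm^{\otimes n}\|P_0^{\otimes n})\le e^{\eta^2}-1\le4\eta^2$. Part 1 follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality. For part 2, the probabilities of $\{\omega\hat g\le0\}$ under the two data laws sum to at least $9/10$. One is at least $0.45$, and it is an average over instances. On this event $|\hat g-g|\ge\Delta$. ∎

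### C.3 Proofs of the theorems

**Proof of Theorem 2.** Theorem 1 gives the upper bound on $\mathcal R_{\rm aux}$. It remains to bound $\mathcal R_{\rm full}$ from below. Put
$$\Psi=\mathbb E\min\{\nu,r^2/n\},\qquad h(x)=\frac{\min\{x/n,\nu/x\}}{\sqrt{T\Psi}}.$$
Considering the cases $x^2\le n\nu$ and $x^2>n\nu$ gives
$$T\,\mathbb E[rh(r)]=\sqrt{T\Psi},\qquad T\,\mathbb E[r^2h(r)^2]\le\nu,\qquad T\,\mathbb Eh(r)^2\le1/n .$$
Admissibility gives $\Psi\ge\frac12\min\{\nu,1/(4n)\}\ge\nu/(8n)$. Hence $h^2\le\nu/(nT\Psi)\le8/T\le2$.

Make all positions active and use the reference assignment everywhere. Apply Lemma 2 with $H=T$, $h_1=h$ and $h_2=0$. For $\omega=\pm1$, define the reward by $\mathbb E[Y\mid s_{T+1}]=\omega S_T^1$. Then $A_t=\frac\omega2(S_t^1-S_{t-1}^1)$, so
$$\Lambda\le\nu,\qquad\omega g\ge\frac\eta6\sqrt{T\Psi}.$$

The two instances share both policies. Relative to the instance with a fair-coin reward, one response has density $1+\omega YS_T^1$, and $\mathbb E(S_T^1)^2\le\eta^2/n$. Lemma 4 gives $\mathcal R_{\rm full}\ge0.45\,T\Psi/240^2$. ∎

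**Proof of Theorem 4.** Put $m=\lfloor T/2\rfloor-1\ge1$ and $H=T-m-1\ge T/2$. Choose $\ell\ge k$ with $(3\ell)^m\ge10n^2$. When $T\ge4\log_3n+8$, the choice $\ell=k$ works.

Take $\tau$ from Lemma 3, applied with $n'$ in place of $n$. Set
$$h_1=\lambda\mathbf 1_B,\qquad h_2=\tau,\qquad\lambda=\frac{\mathbb E[r\tau(r)]}{\mathbb E[r\mathbf 1_B(r)]}.$$
Since $\mathbb E[r\mathbf 1_B(r)]\ge1/4$, we have $\lambda\le4/\sqrt T\le2$. Thus Lemma 2 applies, and
$$\mathbb E[r(h_2(r)-h_1(r))]=0.\tag{1}$$

Only the last $H$ positions are active. Index them by $j=1,\dots,H$. Along any response, compute $S^1,S^2,\sigma$ from the ratios and signs at these positions. The bound $|S^1_j|+|S^2_j|\le1/2$ holds on every path.

*Step 1: two priors on instances.* Fix $\omega=\pm1$. Use the reference assignment at the first $m+1$ positions. For each state $s_{m+1}$, independently draw a uniform shift $\zeta\in\mathbb Z/3\mathbb Z$. Let $a_*$ be the token at position $m+1$ and $r_*$ its ratio. Define $z\in\{-1,0,1\}$ by
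$$z\equiv\xi(a_*)+\zeta\pmod3 .$$
Build the subtree below this token from the top down, with fresh randomness at each state, according to three cases.

- **Neutral ($r_*\notin B$).** Use shuffled assignments and set $\mathbb E[Y\mid s_{T+1}]=0$.
- **Signal ($r_*\in B$, $z=0$).** Use shuffled assignments and set $\mathbb E[Y\mid s_{T+1}]=\delta\omega S_H^1$.
- **Decoy ($r_*\in B$, $z=\pm1$).** Set $\mathbb E[Y\mid s_{T+1}]=\delta z$. At active position $j$, draw the assignment from Lemma 1 with
$$\phi_j=\frac{\omega z\eta\,(h_2-h_1)}{2Z_{j-1}}\mathbf 1\{\sigma\ge j\},\qquad Z_j=1+\frac{\omega z}2(S_j^2-S_j^1).$$

The function $\phi_j$ is determined by $z$ and the earlier ratios and signs. We have $|\phi_j|\le1$ because $Z_{j-1}\ge3/4$, and $\mathbb E[r\phi_j(r)]=0$ by (1). So Lemma 1 applies. By construction,
$$Z_j=Z_{j-1}\big(1+\xi_j\phi_j(r_j)\big).\tag{2}$$

*Step 2: properties of every realized instance.* The ratio has law $F$ at every state, and $|V-\frac12|\le\delta/2$. Given $s_{m+1}$ and $r_*$, the variable $z$ is uniform.

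The value is identically $1/2$ on a neutral subtree and identically $(1+\delta z)/2$ on a decoy subtree. On a signal subtree all assignments are balanced, so the value after $j$ active tokens is $(1+\delta\omega S_j^1)/2$. It follows that $V(s_t)=1/2$ for $t\le m+1$.

Nonzero advantages therefore occur only on entering a decoy subtree and inside signal subtrees. In both cases the token has ratio at most $2$. Hence
$$\Lambda\le\tfrac23\delta^2+T\delta^2\eta^2\lambda^2\le\big(\tfrac23+16\eta^2\big)\delta^2\le\delta^2 .$$

The score at position $m+1$ is zero, so only signal subtrees contribute to $g$. They are entered with probability $F(B)/3\ge1/6$. By Lemma 2, (1) and Lemma 3,
$$\omega g\ge\frac16\cdot\frac\delta2\cdot\frac{\eta T}6\,\mathbb E[r\tau(r)]=\frac{\delta\sqrt T\min\{1,K_{n'}\}}{2880\sqrt2}.$$
This exceeds the stated bound.

*Step 3: the law of one continuation.* Condition on $s_{m+1}$ and average over the prior. The hidden shift makes $z$ uniform and independent of $a_*$. The top-$k$ records are constant, and the logged probabilities are equivalent to the ratios. So the observation consists of $a_*$, the $H$ active pairs $(a_j,r_j)$, and $Y$.

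Let $P_0$ be the law under which these are independent, with $a_*$ drawn from the reference assignment, each pair drawn from $Q$, and $Y$ uniform. Given $a_*$ and the case, the densities of the remaining observations with respect to $P_0$ are as follows.

In the neutral case the density is $1$. In the signal case it is $1+\delta\omega YS_H^1$. In the decoy case, Lemma 1 and (2) give density $Z_H(1+\delta zY)$ for each $z$. Its average over $z=\pm1$ is
$$1+\tfrac12\delta\omega Y(S_H^2-S_H^1).$$

Given $r_*\in B$, signal and decoy have probabilities $1/3$ and $2/3$. The terms containing $S_H^1$ cancel. The continuation therefore has a law $P_\omega$ with density
$$1+\omega D,\qquad D=\tfrac13\delta\,Y S_H^2\,\mathbf 1_B(r_*).$$
By Lemmas 2 and 3, $\mathbb E_0D^2\le\delta^2\eta^2/n'\le\eta^2/n$.

*Step 4: the batch.* The $n$ prefixes $s_{m+1}$ have the same law in every instance. Under the reference assignment, each token has probability at most $1/(3\ell)$. The probability that some two prefixes coincide is thus at most
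$$\binom n2(3\ell)^{-m}\le\frac1{20}.$$
Distinct prefixes lead to independently constructed subtrees. Given distinct prefixes, the continuations therefore have law $P_\omega^{\otimes n}$. By Lemma 4(1), the two laws of the entire log are within total variation $1/20+1/20$. Lemma 4(2) completes the proof. ∎

**Proof of Theorem 3.**

*Upper bounds.* The estimator $\hat g=0$ has squared error at most $T\nu$. The unclipped gradient $(R-\frac12)\sum_tr_tu_t$ is unbiased. Its second moment is at most $T\,\mathbb Er^2/4$, because $|R-\frac12|=\frac12$ and the terms $r_tu_t$ are martingale differences. This proves the upper bound in part 1.

For part 2, put $L=L_n$, $v=\mathbb E\min\{r,L\}^2$ and $d=\mathbb E[r\mathbf 1\{r>L\}]$. With $b=1/2$ and $\alpha=L/2$,
$$G_{\rm ACPO}=(R-\tfrac12)\sum_tX_t,\qquad X_t=r_tu_t\mathbf 1\{r_t\le L\}.$$
Its bias has norm at most $Td/2$. Since $\mathbb E[r_tu_t\mid s_t]=0$, we also have $\|\mathbb E[X_t\mid s_t]\|\le d$. Splitting $\sum_tX_t$ into its martingale and predictable parts gives
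$$\mathbb E\|G_{\rm ACPO}\|^2\le\tfrac12(Tv+T^2d^2).$$
The batch average therefore has mean squared error at most
$$\frac{T^2d^2}4+\frac{Tv+T^2d^2}{2n}\le TK_n^2 .$$

*Lower bounds.* Theorem 4 with $\delta=\sqrt\nu$ gives
$$\mathcal R_{\rm log}\ge\frac{0.45}{5000^2}\,T\nu\min\{1,K_{n'}^2\},\qquad n'=\lceil\nu n\rceil .$$
For $\nu=1$, this is part 2. Under the hypothesis of part 1, $L_{n'}$ is the largest ratio, so $K_{n'}^2=\mathbb Er^2/n'$. If $n'=1$, then $K_{n'}\ge1$. Otherwise $n'\le2\nu n$. In both cases
$$\nu\min\{1,K_{n'}^2\}\ge\tfrac12\min\{\nu,\mathbb Er^2/n\},$$
which proves part 1. ∎

## D Details of the Examples

Let $\Psi=\mathbb E\min\{1,r^2/n\}$. In the first three rows, $1/(8n)\le\Psi\le2/n$, so Theorem 2 gives the right column.

Theorem 3(1) applies to the first two rows, where $\mathbb Er^2=1$ and $\mathbb Er^2\ge n/2$, respectively. In the third row, the large ratio has probability below $1/(nT)$. Hence $K_{n'}^2\ge Td^2\ge1/4$ for every $n'\le n$. This gives both the table entry and the claim about critics.

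For the last row, suppose $\mathbb Er^p\le2$. Since $\min\{1,x\}\le x^{p/2}$, we have $\Psi\le2n^{-p/2}$. Markov's and Hölder's inequalities give
$$L_n^p\le2nT,\qquad\mathbb E\min\{r,L_n\}^2\le2L_n^{2-p},\qquad\mathbb E[r\mathbf 1\{r>L_n\}]\le2(nT)^{1/p-1}.$$
So $K_n^2\le8\,T^{2/p-1}n^{2/p-2}$.

Conversely, take $F_{\rho,d}$ with a rational $d\in[\rho^{1-p}/4,\rho^{1-p}/2]$. Then $\mathbb Er^p\le1+d\rho^{p-1}\le2$. The choice $\rho=\sqrt n$ gives $\Psi\ge n^{-p/2}/4$. The choice $\rho=(nT)^{1/p}$ gives
$$K_n^2\ge Td^2\ge T^{2/p-1}n^{2/p-2}/16 .$$
Theorems 2 and 3(2) now give the last row. ∎
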